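# Proper semi-parametric estimation of the conditional mean residual life function with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression model for the mean residual life (MRL) describes a lifetime distribution only if it obeys constraints that tie the coefficients to the unknown baseline. McLain and Ghosh (2011) left open the construction of a semi-parametric estimator that obeys them. We construct one for transformation models with a known smooth link, bounded covariates, and constant or time-varying coefficients. It is a proper MRL function for every sample. Suppose that censoring is conditionally independent, follow-up is finite, and the coefficients are identified globally and to first order. Then the estimator is root-$n$ consistent over the follow-up period, and its constant coefficients are asymptotically normal. The hazard need not be smooth or positive. Under conditions on the zeros of the hazard, the estimator attains the semi-parametric efficiency bound. We also show that binding constraints carry information. For one covariate, independent censoring and a link with nonvanishing second derivative, we find the local minimax order of the smallest detectable effect at every baseline whose reciprocal hazard is not integrable. A test without tuning parameters attains it. At the standard lognormal baseline this order is $n^{-1}\exp(\sqrt{2\log n})$.

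**Keywords** Covariates · Efficiency · Mean residual life · Right censoring · Shape constraints · Variation independence

## 1 Introduction

The mean residual life (MRL) function of a survival time $T>0$ is $m(t)=E(T-t\mid T>t)$. Regression on this scale describes the effect of a covariate in terms of remaining lifetime, which is often easier to communicate than an effect on the hazard. However, a function given by a regression formula may not be the MRL function of any distribution. By the characterization of Hall and Wellner (1981), $m$ is the MRL function of a lifetime with finite mean and unbounded support if and only if:

(a) $m$ and its left limits are positive;

(b) $m(t)+t$ is nondecreasing;

(c) $\int_0^\infty dt/m(t)=\infty$;

(d) $m$ is right continuous.

The survival function and, for absolutely continuous $m$, the hazard are then

$$S(t)=\frac{m(0)}{m(t)}\exp\Big\{-\int_0^t\frac{ds}{m(s)}\Big\},\qquad \lambda(t)=\frac{m'(t)+1}{m(t)}.\tag{1}$$

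We call a conditional MRL function $m(t|z)$ *proper* if it satisfies (a–d) for all $z$ in a given compact set $\mathcal Z$.

The main semi-parametric specifications are the proportional model (Oakes and Dasu 1990; Chen and Cheng 2005), the additive model (Chen and Cheng 2006; Chen 2007), and the transformation models of Sun and Zhang (2009), which Sun et al (2012) extended to time-varying coefficients. McLain and Ghosh (2011) stressed that the allowable coefficients in these models depend on the unknown baseline. They noted that the standard lognormal baseline lies on the boundary of (b), and a misspecified additive fit in their simulations gave negative life expectancies in every replication. They left open the construction of a proper semi-parametric estimator, and they repeated the request of Sun and Zhang (2009) for a necessary and sufficient condition under a general link.

Later work has often changed the model or the target. Zhao et al (2020) estimate an index efficiently while leaving the MRL an unspecified function of time and the index. Mansourvar et al (2015) model a restricted MRL, since the usual methods need follow-up over the whole support of $T$. Ding and Nan (2015) recover a mean from short follow-up in a linear model with an unbounded covariate.

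In this paper we keep the transformation model and the unrestricted MRL. Our main result, Theorem 3, gives an estimator that is always proper. When the model is identified from finite follow-up, globally and to first order, the estimator is root-$n$ consistent even if (b) binds. Under conditions on the zeros of the hazard it is also efficient. Theorem 4 shows, for one covariate, independent censoring and a curved link, that baselines such as the lognormal allow effects far smaller than $n^{-1/2}$ to be detected.

Section 2 describes the proper models and answers the question of Sun and Zhang. Section 3 introduces the estimator and gives its asymptotic properties. Section 4 treats testing, and Sect. 5 discusses limitations. The appendix contains the regularity conditions and the proofs.

## 2 Proper semi-parametric models for the conditional MRL function

Write $z=(u,w)\in\mathbb R^p\times\mathbb R^q$, where the first coordinate of $u$ is one, and let $d=p+q$. We consider

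$$m_\theta(t|z)=g\{z^T\theta(t)\}=g\{u^T\alpha(t)+w^T\beta\},\qquad \theta(t)=(\alpha(t),\beta).\tag{2}$$

The link $g$ is a known smooth increasing bijection from an interval $(x_0,\infty)$ onto $(0,\infty)$, convex or concave near each end; see (A0). Examples are $e^x$, $x^r$ with $r>0$, and $\log(1+e^x)$.

The case $p=1$ is the model of Sun and Zhang (2009). For this case put $\underline b=\min_{\mathcal Z}w^T\beta$ and

$$\psi_\beta(a)=\int_{x_0-\underline b}^{a}\ \max_{\mathcal Z}g'(x+w^T\beta)\,dx .$$

Let $\mathcal F$ be the set of lifetime distributions with finite mean and unbounded support. For $F\in\mathcal F$, the symbols $m_F$, $S_F$, $\lambda_F$ and $\Lambda_F$ denote its MRL, survival, hazard and cumulative hazard functions.

**Theorem 1** *(Characterization) Let $p=1$ and assume (A0). Then (2) is proper if and only if $\psi_\beta\{\alpha(\cdot)\}$ satisfies (a–d). Hence the proper models are exactly*

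$$m(t|z)=g\big[\psi_\beta^{-1}\{m_F(t)\}+w^T\beta\big],\qquad(\beta,F)\in\mathbb R^q\times\mathcal F.\tag{3}$$

We call $F$ the *canonical baseline*. It places no restriction on $\beta$. In the proportional model it is the law of the longest-lived subjects. In the additive model it is the law of the shortest-lived subjects, in line with the recoding of covariates in Chen (2007). The search for a variation independent nuisance parameter follows Richardson et al (2017), who treated binary outcomes.

For ratios of life expectancies, the same freedom extends to time-varying effects.

**Theorem 2** *(Time-varying ratios) Let $\mathcal Z$ be compact, let $\gamma:[0,\infty)\to\mathbb R^d$ be locally absolutely continuous, and let $F\in\mathcal F$ have a hazard. There is exactly one locally absolutely continuous function $x>0$ such that $m(t|z)=x(t)\exp\{z^T\gamma(t)\}$ is proper and $\min_{\mathcal Z}\lambda(t|z)=\lambda_F(t)$ for almost every $t$.*

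One might now try to maximize the nonparametric likelihood over (3). This fails in the proportional model. There, (1) gives

$$S(t|z)=S_F(t)\exp\Big\{-\pi(w)\int_0^t\frac{ds}{m_F(s)}\Big\},\qquad \pi(w)=\exp\big(\max_{\mathcal Z}w^T\beta-w^T\beta\big)-1\ge0 .$$

The second factor is continuous and at most one. Every point mass and every survival probability is therefore largest at $\beta=0$, so the profile likelihood is maximized at $\beta=0$ whatever the data.

## 3 Proper estimation of the conditional MRL function

We return to general $p$ and observe $n$ independent copies of $(X,\delta,Z)$, where $X=\min(T,C)$, $\delta=I(T\le C)$ and $Z=(U,W)$. Follow-up ends at $\tau<\infty$. Let $N(t)=\delta I(X\le t)$, $Y(t)=I(X\ge t)$ and $dM=dN-Y\lambda\,dt$, and let $\mathbb P_n$ denote the sample average. Integrals without limits are over $[0,\tau]$.

A *path* is a cadlag map from $[0,\tau]$ to $\mathbb R^d$ whose last $q$ coordinates are constant. A *direction* is an absolutely continuous path. A path $\theta$ is proper if (2) is proper when $\theta$ is held constant after $\tau$. The true path is $\theta_0$.

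Put $\kappa=g/g'$ and $\nu=1/g'$. When no argument is shown, these functions and their derivatives are evaluated at $z^T\theta_0(t)$. By (1), the hazard of model (2) satisfies

$$\kappa(z^T\theta)\,\lambda_\theta=\nu(z^T\theta)+z^T\theta'.\tag{4}$$

Define $d\xi_\theta(t)=\kappa\{Z^T\theta(t-)\}dN(t)-Y(t)\nu\{Z^T\theta(t-)\}dt$, and define $d\dot\xi_\theta$ in the same way with $\kappa'$ and $\nu'$. Then

$$d\xi_{\theta_0}=YU^Td\alpha_0+\kappa\,dM.\tag{5}$$

As in the additive hazards model (Aalen 1989; McKeague and Sasieni 1994), regression on $U$ within the risk set now isolates $d\alpha_0$. Let $\omega_1,\omega_2,\dots$ list the monomials in $(t,z)$, scaled to be bounded by one on $[0,\tau]\times\mathcal Z$. With $\hat B(t)=\mathbb P_nY(t)UU^T$, set

$$\hat\ell(t,z)=(\hat B(t)^{-1}u,\,0)\in\mathbb R^d,\qquad \hat\phi_k(t,z)=\omega_k(t,z)-u^T\hat B(t)^{-1}\mathbb P_n\{Y(t)U\omega_k(t,Z)\}.$$

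Let $L=\lceil\log n\rceil$, and let $G(\theta)$ be the vector with entries $G_k(\theta)=\mathbb P_n\int\hat\phi_k\,d\xi_\theta$ for $k\le L$. The estimator is built in three steps.

*Step 1.* For $\zeta\in\mathbb R^d$, let $\theta_\zeta$ solve

$$\theta(t)=\zeta+\mathbb P_n\int_0^t\hat\ell\,d\xi_\theta.\tag{6}$$

This is an ordinary differential equation between failures, with an explicit jump at each failure. Choose $\tilde\zeta$ to minimize, to within $n^{-1/2}$,

$$Q_n(\zeta)=\sum_{k\le L}2^{-k}|G_k(\theta_\zeta)|+n^{-1/2}\sup_{[0,\tau]\times\mathcal Z}\big(m_{\theta_\zeta}+1/m_{\theta_\zeta}\big).$$

Here $Q_n(\zeta)=\infty$ if $z^T\theta_\zeta$ does not stay in a compact part of $(x_0,\infty)$. Put $\tilde\theta=\theta_{\tilde\zeta}$.

*Step 2.* We use the growing vector $G(\tilde\theta)$ to reduce the variance, in the spirit of Chamberlain (1987). Define

$$d\hat A_0=\mathbb P_n\hat\ell Z^Td\dot\xi_{\tilde\theta},\qquad d\hat A_k=\mathbb P_n\hat\phi_kZ^Td\dot\xi_{\tilde\theta},\qquad \hat\Phi(t)=\mathrm{Id}+\int_0^td\hat A_0(s)\hat\Phi(s-),$$

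$$\hat a_t(s,z)=I(s\le t)\hat\Phi(t)\hat\Phi(s)^{-1}\hat\ell(s,z),\qquad \hat b_k=\hat\phi_k+\int d\hat A_k(t)\,\hat a_t,\qquad \hat J_k=\int d\hat A_k\,\hat\Phi .$$

Stack the $\hat b_k$ into a vector $\hat b$ and the rows $\hat J_k$ into an $L\times d$ matrix $\hat J$. Write $\|f\|_n^2=\mathbb P_n\int|f|^2\kappa\{Z^T\tilde\theta(t-)\}^2dN$. Let the $d\times L$ matrix $\hat c(t)$ minimize

$$\|\hat a_t-c\hat b\|_n^2+|c|^2/L\quad\text{subject to}\quad c\hat J=\hat\Phi(t),\tag{7}$$

where $|\cdot|$ is the Euclidean norm. Put $\theta^\dagger(t)=\tilde\theta(t)-\hat c(t)G(\tilde\theta)$. The last $q$ rows of $\hat c(t)$ do not depend on $t$, so $\theta^\dagger=(\alpha^\dagger,\hat\beta)$ is a path. If a quantity in Steps 1–2 is undefined, put $\theta^\dagger=0$.

*Step 3.* Among proper paths with constant part $\hat\beta$, let $\hat\theta$ minimize $\|\theta-\theta^\dagger\|_\infty$ to within $1/n$. Such paths exist, since a constant path with a large intercept is proper. The estimator is $\hat m=m_{\hat\theta}$.

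To describe its limit, put $\chi=\kappa'\lambda-\nu'$. For a direction $h$ and a vector $e\in\mathbb R^d$, define

$$\mathcal Dh=z^Th'-\chi z^Th,\qquad \mathcal I(h)=E\int Y\frac{(\mathcal Dh)^2}{\kappa^2\lambda}\,dt,\qquad V(t,e)=\sup_h\{2e^Th(t)-\mathcal I(h)\},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. By (4), $\mathcal Dh/\kappa$ is the derivative of the hazard in direction $h$. Thus $\mathcal I(h)$ is the Fisher information, which may be infinite.

**Theorem 3** *(Proper and efficient estimation) Assume (A0)–(A3) of the appendix: a smooth link, bounded covariates, conditionally independent censoring with follow-up to $\tau$, an absolutely continuous proper $\theta_0$, and global and first-order identification. Then $\hat m$ is proper for every sample, and the following hold.*

*(I) $\sup_{[0,\tau]\times\mathcal Z}|\hat m-m|=O_p(n^{-1/2})$. The process $\sqrt n(\theta^\dagger-\theta_0)$ converges weakly to a continuous centered Gaussian process $\mathbb G$ with $\mathrm{Var}\{e^T\mathbb G(t)\}=V(t,e)<\infty$. In particular, $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal. The variance $V(t,e)$ is consistently estimated by $\|e^T\{\hat a_t-\hat c(t)\hat b\}\|_n^2$.*

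*(II) If there is no interval on which $\min_{\mathcal Z}\lambda(t|z)$ vanishes almost everywhere, then $\|\hat\theta-\theta^\dagger\|_\infty=o_p(n^{-1/2})$. Consequently $\sqrt n(\hat m-m)$ converges weakly to $g'\{z^T\theta_0(t)\}z^T\mathbb G(t)$ on $[0,\tau]\times\mathcal Z$.*

*(III) Suppose either that $E\int dt/\lambda(t|Z)<\infty$, or that $\mathcal Z$ is finite, equals the support of $Z$, and $\lambda>0$ almost everywhere. Then $V$ is the semi-parametric variance bound in the proper model and $\hat\beta$ is efficient. Under the condition in (II), so is $\hat m(t|z)$ for all $t\le\tau$ and $z\in\mathcal Z$.*

*(IV) If $E\int dt/\lambda(t|Z)<\infty$ and $\lambda(\cdot|z^*)$ vanishes on an interval $[t_1,t_2]\subset[0,\tau]$ for some $z^*\in\mathcal Z$, then no proper estimator is efficient for both $m(t_1|z^*)$ and $m(t_2|z^*)$.*

Efficiency is meant in the sense of van der Vaart (1998, Sect. 25.3), relative to a convex cone of scores of proper submodels. Part (IV) shows that the condition in (II) cannot simply be dropped. No model for the censoring is used, and the hazard may be discontinuous or unbounded.

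For the common links, identification follows as soon as the covariates have an effect.

**Lemma 1** *(Identification) Assume (A0)–(A2), and suppose that $\lambda(t|Z)$ is nondegenerate for a set of $t\le\tau$ of positive measure. Then (A3) holds if either*

*(I) $p=1$ and $g(x)=x$ or $g(x)=e^x$; or*

*(II) the support of $(Z_2,\dots,Z_d)$ has an interior point, and $g(x)=e^x$ or $g(x)=x^r$ with $r>0$.*

The bound $V$ can be zero. Take the proportional model on a full $2\times2$ design, with $\beta_1\ne0$, $\beta_2=0$ and a lognormal canonical baseline. The two longest-lived cells both have hazard $\lambda_F$, and their values of $\mathcal Dh$ differ by the $\beta_2$ coordinate of $h$ divided by $m_F$. Since $\int dt/\lambda_F=\infty$, finite information forces that coordinate to vanish. Theorem 3 then gives $\sqrt n\hat\beta_2\to0$ in probability. The next section determines the size of this phenomenon in the basic testing problem.

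## 4 Testing when the constraints bind

Let $p=q=1$ and $\mathcal Z=\{1\}\times[0,1]$, and suppose that $C$ is independent of $(T,W)$. We test $\beta=0$ in (3).

Let $T_{(1)}<\dots<T_{(J)}$ be the observed failure times, with $T_{(0)}=0$ and $T_{(J+1)}=\tau$, and put $\hat\Delta_j=T_{(j)}-T_{(j-1)}$. Let $W_{(j)}$ be the covariate of the $j$th failure and $\bar W(t)$ the mean covariate of the subjects at risk. Define

$$R_n=\hat\Gamma^{-1/2}\sum_{j=1}^J\hat\Delta_j\{W_{(j)}-\bar W(T_{(j)})\},\qquad \hat\Gamma=\sum_{j=1}^{J+1}\hat\Delta_j^2 .$$

This is a log-rank statistic weighted by the spacings and normalized by the statistic of Greenwood (1946).

For $F\in\mathcal F$ with a hazard, let $\Delta_j$ be the length of the cell $\{t\le\tau:(j-1)/n\le\Lambda_F(t)<j/n\}$, and put

$$\varepsilon_n(F)=n^{-1}\Big(\sum_j\Delta_j^2\Big)^{-1/2}.$$

Let $\mathcal N_n$ be the set of absolutely continuous laws whose cumulative hazard is everywhere within $1/n$ of $\Lambda_F$.

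**Theorem 4** *(Detection boundary) In this setting, assume (A0) and (A1). Suppose that $g''$ has no zero and that $\int_0^\tau dt/\lambda_F=\infty$. Then $\varepsilon_n=o(n^{-1/2})$, and:*

*(I) if $\beta=0$, then $\Pr(|R_n|\ge x)\le2e^{-2x^2}$ for all $x>0$, all $n$ and every continuous baseline;*

*(II) if $\beta_n\to0$ and $|\beta_n|/\varepsilon_n\to\infty$, then $|R_n|\to\infty$ in probability under $(\beta_n,F_n)$, for every sequence $F_n\in\mathcal N_n$;*

*(III) for some sequence $F_n\in\mathcal N_n$, whenever $\beta_n/\varepsilon_n\to0$, power minus size tends to zero for all tests of $(0,F_n)$ against $(\beta_n,F_n)$.*

*If instead $\int_0^\tau dt/\lambda_F<\infty$, or if the link is the identity, then (III) holds with $F_n=F$ and with $n^{-1/2}$ in place of $\varepsilon_n$.*

The test uses neither $F$ nor $g$. Table 1 gives the boundary for some familiar baselines.

**Table 1** Order of the smallest detectable effect in Theorem 4

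| Canonical baseline | Order of $\varepsilon_n$ |
|---|---|
| Weibull, shape $2$ | $(n\log n)^{-1/2}$ |
| Weibull, shape $k>2$ | $n^{-1+1/k}$ |
| Standard lognormal | $n^{-1}\exp(\sqrt{2\log n})$ |
| Hazard zero on a subinterval of $[0,\tau]$ | $n^{-1}$ |

## 5 Discussion

Under the conditions of Theorem 3 (II) and (III), a semi-parametric MRL fit can be made proper with no first-order loss of precision. In the setting of Theorem 4 the constraint is informative. Where the baseline hazard is nearly zero, a small change in life expectancy produces failures that would otherwise hardly occur.

The results have limits. The link is known and follow-up is finite. The asymptotics of Theorem 3 are pointwise in the underlying law, and we have not studied finite-sample performance. Recovering an unrestricted MRL from finite follow-up depends on the model being correct, and it is impossible when the covariates have no effect. The constant continuation of $\hat m$ after $\tau$ makes it proper but is not an estimate of the MRL there.

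## Appendix

We use the following regularity conditions.

(A0) $\mathcal Z$ is compact. The link is a three times continuously differentiable bijection from $(x_0,\infty)$, where $-\infty\le x_0<\infty$, onto $(0,\infty)$. Its derivative is positive, and is monotone near each end of the domain.

(A1) $Z\in\mathcal Z$ and $E(ZZ^T)$ is nonsingular. $T$ and $C$ are independent given $Z$. Also $C\le\tau$, and $\Pr(C=\tau|Z)$ is bounded away from zero.

(A2) For $t\le\tau$ the conditional MRL function is $m_{\theta_0}$, where $\theta_0$ is an absolutely continuous proper path.

(A3) (i) $\theta_0$ is the only absolutely continuous path with $m_\theta$ defined on $[0,\tau]\times\mathcal Z$ and $\lambda_\theta=\lambda$ almost everywhere. (ii) The only direction with $\mathcal Dh=0$ almost everywhere is $h=0$.

"Almost everywhere" refers to Lebesgue measure times the law of $Z$. When $\mathcal Z$ is the support of $Z$, (A3)(i) is necessary for consistent estimation. Condition (A3)(ii) is necessary for all $V(t,e)$ to be finite. Below, $K$ is a generic constant, $e_1$ is the first unit vector, and outer probability is used where needed.

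*Proof of Theorem 1* Let $\bar b=\max_{\mathcal Z}w^T\beta$. Near the lower limit, the integrand of $\psi_\beta$ is at most $g'(x+\underline b)+g'(x+\bar b)$ if $x_0=-\infty$, and at most $g'(x+\underline b)+K$ otherwise. So $\psi_\beta$ is finite.

For large $a$, $\psi_\beta(a)$ differs by a constant from $g(a+\bar b)$ or from $g(a+\underline b)$, and in the second case $g'$ is bounded at infinity. Hence $\psi_\beta$ is a $C^1$ bijection onto $(0,\infty)$, and $\psi_\beta(a)-g(a+\bar b)$ is bounded.

For either $m_\theta$ or $\psi_\beta(\alpha)$, conditions (a) and (d) say that $\alpha$ is right continuous and that it and its left limits exceed $x_0-\underline b$.

Consider (b). If $f$ is $C^1$ with $f'>0$, the chain rule shows that $f\{\alpha(t)\}+t$ is nondecreasing exactly when $\alpha$ has locally bounded variation, the singular part of $d\alpha$ is nonnegative, and $f'(\alpha)\alpha'\ge-1$ almost everywhere. The last inequality holds for every $f=g(\cdot+w^T\beta)$ if and only if it holds for $f=\psi_\beta$, as one sees by taking a countable dense set of $w$.

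Finally, let $m$ satisfy (a), (b) and (d). If $m(t)\le K$, then $m\le K+1$ on $[t-1,t]$. Therefore $\int_0^\infty dt/(1+m)<\infty$ forces $m\to\infty$, and (c) is equivalent to $\int_0^\infty dt/(1+m)=\infty$. Since $\psi_\beta(\alpha)-\max_{\mathcal Z}m_\theta$ is bounded, (c) holds for $\psi_\beta(\alpha)$ exactly when it holds for every $m_\theta(\cdot|z)$. □

*Proof of Theorem 2* Put $\rho=\exp(z^T\gamma)$. For $x>0$, the requirement on the smallest hazard is, by (1),

$$x'=\max_{\mathcal Z}\{(\lambda_F-z^T\gamma')x-1/\rho\}.$$

The right side is Lipschitz in $x\in\mathbb R$ with a locally integrable constant. Solutions therefore exist globally and do not cross.

Let $x_j$ be the solution with $x_j(j)=0$. The right side is negative at $x=0$, so $x_j>0$ on $[0,j)$ and $x_j$ increases with $j$. For each $z$ we have $(S_Fx_j\rho)'\ge-S_F$. Integration over $[t,j]$ gives $x_j\rho\le m_F$. Thus $x=\lim x_j$ is a solution with $0<x\rho\le m_F$. Its hazards are nonnegative, and (c) follows from $\int_0^\infty dt/m_F=\infty$.

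Now suppose that $x<\bar x$ are two solutions giving proper models $m$ and $\bar m$, and put $k=x/\bar x\in(0,1)$. Since $\bar\lambda\ge\lambda_F$, we have $\bar m\le m_F$. By (1),

$$k(\lambda-\bar\lambda)=k'+(1-k)/\bar m .$$

At a point $z$ that minimizes $\lambda(t|z)$, the left side is nonpositive. Hence $(1-k)'\ge(1-k)/m_F$. This gives $1-k\to\infty$, a contradiction. □

For the proof of Theorem 3, symbols without hats denote population versions, with $E$ in place of $\mathbb P_n$ and $\theta_0$ in place of $\tilde\theta$. Thus $dA_0=E(Y\ell\chi Z^T)dt$ and $dA_k=E(Y\phi_k\chi Z^T)dt$. Put

$$[f,v]=E\int Yfv\,dt,\qquad\langle f,v\rangle=[f,\kappa^2\lambda v],\qquad\|f\|^2=\langle f,f\rangle,\qquad\mathbb M(f)=\mathbb P_n\int f\kappa\,dM,$$

so that $nE\,\mathbb M(f)^2=\|f\|^2$. By (A1) and (A2), $\sup_z\lambda(t|z)$ is integrable and $\Pr(X\ge\tau|Z)$ is bounded away from zero. Hence $\ell$, $\phi_k$, $a_t$, $b_k$ and $J_k$ are bounded uniformly in $k$ and $t$.

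Let $\mathcal A(t,e)$ be the affine set of functions $e^Ta_t-\sum c_kb_k$, where the sum is finite and $\sum c_kJ_k=e^T\Phi(t)$.

**Lemma 2** *Under (A0)–(A3), the $J_k$ span $\mathbb R^d$. Every $f\in\mathcal A(t,e)$ satisfies $[f,\mathcal Dh]=e^Th(t)$ for all directions $h$. The element $f^*$ of least norm in the closure of $\mathcal A(t,e)$ satisfies $\kappa^2\lambda f^*=\mathcal Dh^*$ for some direction $h^*$, and $\|f^*\|^2=V(t,e)$.*

*Proof* For integrable $v$ we have $[\phi_k,v]=[\omega_k,\,v-z^TE(Y\ell v)]$. Since polynomials are dense in the continuous functions, for any direction $h$,

$$v=z^Th'\iff h'=E(Y\ell v)\ \text{ and }\ [\phi_k,v]=0\text{ for all }k.\tag{8}$$

Apply this to $v+\chi z^Th$ and solve the resulting linear equation for $h$. We obtain

$$\mathcal Dh=v\iff h(s)=\Phi(s)h(0)+[a_s,v]\text{ for all }s,\ \text{ and }\ J_kh(0)+[b_k,v]=0\text{ for all }k.\tag{9}$$

With $v=0$, (A3)(ii) shows that the $J_k$ span $\mathbb R^d$. With $v=\mathcal Dh$, (9) gives $[f,\mathcal Dh]=e^Th(t)$. By the Cauchy–Schwarz inequality, $2e^Th(t)-\mathcal I(h)\le\|f\|^2$, and so $V\le\|f^*\|^2$.

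The function $f^*$ is orthogonal to $\sum c_kb_k$ whenever $\sum c_kJ_k=0$. Hence there is a $\zeta$ with $\langle f^*,b_k\rangle=-J_k\zeta$ for all $k$. Put $v=\kappa^2\lambda f^*$, which is integrable, and $h^*(s)=\Phi(s)\zeta+[a_s,v]$. By (9), $\mathcal Dh^*=v$. It follows that $\mathcal I(h^*)=\|f^*\|^2$, and that $e^Th^*(t)=\langle f,f^*\rangle=\|f^*\|^2$ for $f\in\mathcal A(t,e)$. Therefore $V\ge\|f^*\|^2$. □

*Proof of Theorem 3* The estimator is proper by construction.

We use one maximal inequality. For independent copies of a process $\eta$ with uniformly bounded size and total variation,

$$E\sup_t|(\mathbb P_n-E)\eta(t)|^2\le K/n.\tag{10}$$

Indeed, $\eta$ is a difference of bounded monotone processes, each of which forms a VC-subgraph class (van der Vaart and Wellner 1996, Theorem 2.14.1).

Replace $\hat B(t)$ by $B(t)$ whenever $\hat B(t)\ge B(\tau)/2$ fails. Almost surely this changes nothing for large $n$. It makes $\hat\ell$ and $\hat\phi_k$ bounded and leaves them predictable. Each $\omega_k$ is a function of $t$ times a function of $z$. So (10) bounds $E\|\hat\ell-\ell\|_\infty^2$ and $E\|\hat\phi_k-\phi_k\|_\infty^2$ by $K/n$, uniformly in $k$.

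*Consistency of $\tilde\theta$.* For a solution $\theta$ of (6), put $h=\theta-\theta_0$ and $\hat M(t)=\mathbb M(I_{[0,t]}\hat\ell)$. By (5),

$$dh=\mathbb P_n\hat\ell\,(d\xi_\theta-d\xi_{\theta_0})+d\hat M,\qquad G_k(\theta)=\mathbb P_n\int\hat\phi_k(d\xi_\theta-d\xi_{\theta_0})+\mathbb M(\hat\phi_k).\tag{11}$$

While $h$ is small, the first term of $dh$ is bounded by $K|h(t-)|\,d\{t+\mathbb P_nN(t)\}$. Also $\|\hat M\|_\infty=O_p(n^{-1/2})$. By Gronwall's inequality, the solution started at $\theta_0(0)$ exists on $[0,\tau]$ with probability tending to one, and stays within $O_p(n^{-1/2})$ of $\theta_0$. Hence $Q_n(\tilde\zeta)=O_p(n^{-1/2})$.

Consider any sequence of solutions with $Q_n\le Kn^{-1/2}$. The penalty keeps $z^T\theta$ in a compact subset of $(x_0,\infty)$. So the paths are bounded, and their increments are bounded by a multiple of those of $t+\mathbb P_nN(t)$. Almost surely, therefore, every subsequence has a further subsequence converging uniformly to a continuous path $\theta$.

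Apply the strong law to a countable dense set of continuous paths, and use the Lipschitz dependence of $\xi_\theta$ on $\theta$. With $v=\kappa(z^T\theta)\lambda-\nu(z^T\theta)$, the limit satisfies $\theta'=E(Y\ell v)$ and $[\phi_k,v]=0$ for all $k$. By (8) and (4), $\lambda_\theta=\lambda$, so $\theta=\theta_0$ by (A3)(i). Thus $\tilde\theta$ is uniformly consistent.

*Linear expansion.* Now let $h=\tilde\theta-\theta_0$ and $\varrho=\|h\|_\infty+n^{-1/2}$. For $k\ge0$, let $A_{nk}$ be $\hat A_k$ with $\theta_0$ in place of $\tilde\theta$. By Taylor's theorem, the integrals of $d\xi_{\tilde\theta}-d\xi_{\theta_0}$ in (11) equal $\int dA_{nk}\,h_-+O(\varrho^2)$, where $h_-$ is the left limit.

The process $E_k=A_{nk}-A_k$ is adapted, and $E\|E_k\|_\infty^2\le K/n$ by (10). Integration by parts gives

$$\int_0^tdE_k\,h_-=E_k(t)h(t)-\int_0^tE_{k-}\,dh-\sum_{s\le t}\Delta E_k(s)\Delta h(s).$$

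The sum is $O(1/n)$, because there are at most $n$ jumps and each factor is $O(1/n)$. By (11), the middle integral is $O(\|E_k\|_\infty\varrho)$ plus the martingale $\int E_{k-}d\hat M$. The supremum of this martingale has second moment at most $K/n^2$. The same bound applies to the errors made by removing the hats from $\hat\ell$ and $\hat\phi_k$ inside $\mathbb M$. Variation of constants now yields

$$h(t)=\Phi(t)h(0)+\mathbb M(a_t)+O_p(\varrho^2),\qquad G_k(\tilde\theta)=J_kh(0)+\mathbb M(b_k)+O_p(\varrho^2).\tag{12}$$

The first remainder is uniform in $t$. The maximum of the second over $k\le L$ is $O_p(L^{1/2}\varrho^2)$.

Finitely many $J_k$ span $\mathbb R^d$, and $G_k(\tilde\theta)=O_p(n^{-1/2})$ for each fixed $k$. So (12) gives $\varrho=O_p(n^{-1/2}+\varrho^2)$. Since $\varrho=o_p(1)$, we conclude that $\varrho=O_p(n^{-1/2})$.

*The limit of $\theta^\dagger$.* Write $\tilde O(r_n)$ for $O_p(r_nL^K)$. Put $\Sigma=\langle b,b^T\rangle+\mathrm{Id}/L$ and $r_t=\langle a_t,b^T\rangle$. The population version of (7) has the solution

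$$c_L(t)=r_t\Sigma^{-1}+\{\Phi(t)-r_t\Sigma^{-1}J\}(J^T\Sigma^{-1}J)^{-1}J^T\Sigma^{-1}.\tag{13}$$

The eigenvalues of $\Sigma$ lie in $[1/L,KL]$, and those of $J^TJ$ are eventually bounded away from zero.

We have $\max_{k\le L}\|\hat A_k-A_k\|_\infty=\tilde O(n^{-1/2})$. Integration by parts and Gronwall's inequality give the same rate for $\hat\Phi$, $\hat a_t$, $\hat b_k$ and $\hat J_k$. By (10), it also holds for the inner products in (7), uniformly in $t$. Hence $\hat c-c_L=\tilde O(n^{-1/2})$. Since $c_L(t)J=\Phi(t)$, the term $h(0)$ in (12) cancels, and uniformly in $t$,

$$\theta^\dagger(t)-\theta_0(t)=\mathbb M(f_{L,t})+\tilde O(n^{-1}),\qquad f_{L,t}=a_t-c_L(t)b.\tag{14}$$

Comparison with any fixed element of $\mathcal A(t,e)$ shows that $e^Tf_{L,t}$ is a norm-minimizing sequence in that affine set. It therefore converges to the function $f^*$ of Lemma 2. So $e^T\theta^\dagger(t)$ is asymptotically linear, with influence function $\int f^*\kappa\,dM$ and variance $V(t,e)$. The variance estimator equals $\|e^Tf_{L,t}\|^2+\tilde O(n^{-1/2})$ and is consistent.

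For tightness, write $\Phi(t)^{-1}f_{L,t}=a_t^0-c^0(t)b$, where $a_t^0=I_{[0,t]}\Phi^{-1}\ell$. The martingale $\sqrt n\,\mathbb M(a_t^0)$ has a continuous Gaussian limit. For $s<t$ we have $\|a_t^0-a_s^0\|^2=\Omega(t)-\Omega(s)$, with $\Omega$ continuous and nondecreasing.

By the linearity of (13), the increment $c=c^0(t)-c^0(s)$ minimizes $\|a_t^0-a_s^0-cb\|^2+|c|^2/L$ subject to $cJ=0$. Comparison with $c=0$ gives $\|cb\|\le2\|a_t^0-a_s^0\|$ and $\sup|cb|\le KL\|a_t^0-a_s^0\|$. Therefore

$$E|\sqrt n\,\mathbb M(cb)|^4\le K(1+L^4/n)\{\Omega(t)-\Omega(s)\}^2 .$$

Tightness follows from Billingsley (1968, Theorem 12.3). This proves the weak convergence in (I).

*The projection.* Put $D_\theta=\nu(z^T\theta)+z^T\theta'$ and $D=D_{\theta_0}=\kappa\lambda$. By (4), an absolutely continuous path near $\theta_0$ is proper exactly when $\min_{\mathcal Z}D_\theta\ge0$ almost everywhere. There is a constant $K_1$ such that, for $s>0$ and $s\|h\|_\infty$ small,

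$$D_{\theta_0+sh}\ge D+s\{z^Th'(t)-K_1|h(t)|\}.\tag{15}$$

Let $y=\sqrt n(\hat\beta-\beta_0)$. The direction $h(t)=(|y|e^{2K_1t}e_1,\,y)$ makes the braces nonnegative. So, with probability tending to one, $\theta_0+n^{-1/2}h$ is a competitor in Step 3. It lies within $O_p(n^{-1/2})$ of $\theta^\dagger$, which completes (I).

For (II), fix $\epsilon>0$. With probability at least $1-\epsilon$ for large $n$, $\sqrt n(\theta^\dagger-\theta_0)$ is within $\epsilon$ of one of finitely many continuous paths. Let $h$ be one of them, with time-varying part $h_\alpha$, and put $R=\|h\|_\infty+2\epsilon$.

Partition $[0,\tau]$ into short intervals. In each, choose a set of positive measure on which $\min_{\mathcal Z}D$ is bounded away from zero. Define $\bar\alpha$ by $\bar\alpha(0)=h_\alpha(0)$ and $\bar\alpha'=K_1Re_1+v$. Here $v$ vanishes off the chosen sets, and on each of them it is the constant vector that makes $\bar\alpha=h_\alpha$ at the partition points. For a fine partition, $\|\bar\alpha-h_\alpha\|_\infty\le\epsilon$.

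Apply (15) to $(\bar\alpha,y)$ with $s=n^{-1/2}$. Off the chosen sets the braces are nonnegative. On them, $D$ dominates for large $n$. We thus have a competitor within $2\epsilon n^{-1/2}$ of $\theta^\dagger$, which proves (II).

*Efficiency.* We construct proper submodels $\theta_s=\theta_0+sh+o(s)$, $s\downarrow0$, along which $\lambda_{\theta_s}^{1/2}$ is differentiable in $L^2$ and the cumulative hazard is differentiable with bounded difference quotients. The laws of $Z$ and of $C$ given $Z$ are held fixed. Such a submodel is differentiable in quadratic mean, with score $\int\mathcal Dh/(\kappa\lambda)\,dM$.

By Lemma 2, the covariance of this score with $\int f^*\kappa\,dM$ is $e^Th(t)$, and $\int f^*\kappa\,dM$ is itself the score formula for $h^*$. It therefore suffices to find a convex cone of directions that generate submodels and whose span approximates $h^*$ in the norm $\mathcal I^{1/2}$ (van der Vaart 1998, Theorems 25.20 and 25.21, Lemma 25.23).

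Suppose first that $E\int dt/\lambda<\infty$. Take the convex cone of Lipschitz directions with $\min_{\mathcal Z}z^Th'\ge K_1|h|$, and put $\theta_s=\theta_0+sh$. This is proper by (15). Moreover, $|\lambda_{\theta_s}^{1/2}-\lambda^{1/2}|\le Ks(1+\lambda)\lambda^{-1/2}$, so dominated convergence gives differentiability.

Adding a large multiple of $e^{2K_1t}e_1$ moves any Lipschitz direction into the cone. So the cone spans all Lipschitz directions. Since $|\chi|\le K(1+\lambda)$, both terms of $\mathcal Dh^*$ are square integrable against $1/\lambda$. Replacing $h^{*\prime}$ by $h^{*\prime}I(|h^{*\prime}|\le j)$ therefore gives Lipschitz directions converging to $h^*$.

Suppose next that $\mathcal Z$ is finite and $\lambda>0$ almost everywhere. We show that every $h$ with $\mathcal I(h)<\infty$ generates a submodel. The function $\dot D=\mathcal Dh+\kappa'\lambda z^Th$ satisfies $\int\dot D^2/D\,dt<\infty$ for each $z$. For a large constant $K_2$, put

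$$\theta_s=\theta_0+sh+r_se_1,\qquad r_s(t)=\sum_{z\in\mathcal Z}\int_0^t(K_2s^2-D-s\dot D)^+\,dt'.$$

Each integrand is at most

$$K_2s^2I(D<2K_2s^2)+2s^2(\dot D^2/D)I(D<2s|\dot D|),$$

so $r_s(\tau)=o(s^2)$. Hence $D_{\theta_s}=D+s\dot D+\rho_s+r_s'$, with $|\rho_s|\le K_2s^2$ for small $s$. This is nonnegative, so $\theta_s$ is proper.

Let $\bar D_s=(D+s\dot D+\rho_s)^+$. Since $|D_{\theta_s}-\bar D_s|\le r_s'$, their square roots differ by $o(s)$ in $L^2$. The quotient $(\bar D_s^{1/2}-D^{1/2})/s$ converges pointwise to $\dot D/(2D^{1/2})$ and is dominated by $|\dot D|D^{-1/2}+K_2^{1/2}$. This gives the required differentiability and proves (III).

In (IV), the true value of $m(t_2|z^*)+t_2-m(t_1|z^*)-t_1$ is zero. Its derivative is nonzero along a Lipschitz direction with $h(t_1)=0$ and $h(t_2)=e_1$. That direction has finite information, so an efficient estimator of this quantity has a nondegenerate centered normal limit. But a proper estimator of it is never negative. □

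*Proof of Lemma 1* Let $h$ be either $\theta-\theta_0$, where $\lambda_\theta=\lambda$, or a direction with $\mathcal Dh=0$. For each $z$ in the support, $m_\theta-m$ in the first case, and $z^Th$ in the second, solves a homogeneous linear differential equation. So it is enough to show that $h$ vanishes at one time.

Let $\mathcal T$ be the set of times at which $\lambda(t|Z)$ is nondegenerate. At almost all of them, $\theta_0(t)$ is not a multiple of $e_1$. Indeed, on the set where it is such a multiple, so is $\theta_0'(t)$ almost everywhere.

For the identity link, both cases give

$$(z^Th')(z^T\theta_0)=\{z^T(e_1+\theta_0')\}(z^Th).$$

Under (I) this is an identity between linear forms, and under (II) between quadratic forms. On $\mathcal T$, the vector $e_1+\theta_0'$ is not a multiple of $\theta_0$. It follows that $h=k\theta_0$ and $h'=k(e_1+\theta_0')$ for a scalar $k(t)$. The exterior product $h\wedge\theta_0$ vanishes on $\mathcal T$, and hence so does its derivative almost everywhere there. That derivative is $k\,e_1\wedge\theta_0$, so $k=0$.

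For the exponential link, $z^Th'$ equals $e^{-z^T\theta_0}-e^{-z^T\theta}$ in the first case and $e^{-z^T\theta_0}z^Th$ in the second. Under (I), subtract the equations at two support points with different values of $w^T\beta_0$. This shows that $h$ is constant, and then $z^Th=0$. Under (II), exponentials with distinct exponents are linearly independent over the polynomials, which gives $h(t)=0$ for almost all $t\in\mathcal T$.

For $g(x)=x^r$ with $r\ne1$, fix such a $t$. Restrict $z$ to a segment in the interior of the support along which $x=z^T\theta_0(t)$ varies.

In the first case write $z^T\theta=c_0+c_1x$. Then $x^{-r}-(c_0+c_1x)^{-r}$ is a rational function with at most simple poles. Analytic continuation towards $x=0$ forces $c_0=0$ and $c_1=1$.

In the second case write $z^Th=c_0+c_1x$. Since $\chi=z^T\theta_0'/x+x^{-r}$, the function $(c_0+c_1x)x^{-r}$ is affine apart from a multiple of $c_0/x$. This forces $c_0=c_1=0$.

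Such segments cover an open set, so $h(t)=0$. □

*Proof of Theorem 4* (I) Condition on all the $(X_i,\delta_i)$ and on the unordered covariates, and reveal the covariates in order of $X_i$. Under the null hypothesis, $W_{(j)}$ is drawn uniformly from the covariates at risk. The $j$th term of the numerator of $R_n$ is then a martingale difference confined to an interval of length $\hat\Delta_j$. The Azuma–Hoeffding inequality gives the bound.

*The hazard under the alternative.* By (3), under $(\beta,F_n)$,

$$\lambda(t|w)=\frac{1-r+r\,m_{F_n}\lambda_{F_n}}{m(t|w)},\qquad r=\frac{g'(\alpha+\beta w)}{g'(\alpha+\beta w^*)},$$

where $w^*\in\{0,1\}$ maximizes $g'$. Direct integration shows that $\psi_\beta(a)=g(a+\beta w^*)$, except when $g$ is convex and $x_0$ is finite. In that case one subtracts $g(x_0+|\beta|)=O(\beta)$. Thus $m=m_{F_n}+O(\beta)$ on $[0,\tau]$, and uniformly over $\mathcal N_n$,

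$$\lambda(t|w)=\{1+O(\beta)\}\lambda_{F_n}(t)+\pi(t,w),\qquad 0\le\pi=|\beta|\{\sigma(t)|w-w^*|+O(\beta)\}.\tag{16}$$

Here $\sigma=|g''|/(gg')$, evaluated at $\alpha(t)$, lies between positive constants. For the identity link, $\pi=0$.

Let $\bar\lambda_n$ equal $1/(n\Delta_j)$ on the $j$th cell. Its integral is within $1/n$ of $\Lambda_F$ on $[0,\tau]$, and $\int dt/\bar\lambda_n=(n\varepsilon_n^2)^{-1}$. For continuous $f$ and any $\beta_n\to0$, the inequality $1/x\ge2f-f^2x$ gives

$$\liminf_n\int\frac{dt}{\bar\lambda_n+|\beta_n|}\ge\int(2f-f^2\lambda_F)\,dt .$$

Let $f$ approximate $1/(\lambda_F+c)$ boundedly, and then let $c\downarrow0$. We obtain

$$\int\frac{dt}{\bar\lambda_n+|\beta_n|}\to\infty.\tag{17}$$

Taking $\beta_n=0$ shows that $\varepsilon_n=o(n^{-1/2})$.

(III) Let $F_n$ have hazard $\bar\lambda_n$ on $[0,\tau]$ and $\lambda_F$ afterwards, so that $F_n\in\mathcal N_n$. By (16), the Kullback–Leibler divergence of the alternative sample from the null sample is at most

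$$nE\int\frac{\{\lambda(t|W)-\bar\lambda_n\}^2}{\bar\lambda_n}\,dt\le Kn\beta_n^2\Big(1+\int\frac{dt}{\bar\lambda_n}\Big)\le K\frac{\beta_n^2}{\varepsilon_n^2}\to0 .$$

Pinsker's inequality gives (III). The same calculation with $\lambda_F$ in place of $\bar\lambda_n$ proves the last assertion of the theorem.

(II) Let $H_n(t)=\Pr(X\le t,\delta=1)$ under $(\beta_n,F_n)$. Cut $[0,\tau]$ into cells where $H_n$ crosses multiples of $1/n$. Denote their lengths by $\Delta_j^*$ and put $\Gamma=\sum\Delta_j^{*2}$.

We first show that $\hat\Gamma$ is of exact order $\Gamma$. The statistic $\hat\Gamma$ is the area of the set of pairs $(s,t)$ with no observed failure between them. Hence

$$E\hat\Gamma=\iint\{1-|H_n(t)-H_n(s)|\}^n\,ds\,dt\le\sum_{j,k}\Delta_j^*\Delta_k^*e^{1-|j-k|}\le K\Gamma.\tag{18}$$

Conversely, split each cell into $l$ subcells of $H_n$-mass at most $1/(ln)$. Their squared lengths sum to at least $\Gamma/l$, and each contains a failure with probability at most $1/l$. By Markov's inequality, the empty subcells supply at least half of this sum with probability at least $1-2/l$. So $\Gamma/\hat\Gamma=O_p(1)$.

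Next we bound $\Gamma$ from below. Put $x_j=n|\beta_n|\Delta_j$, and split the $j$th cell of $\Lambda_F$ into $\lceil x_j\rceil$ equal pieces. By (16), each piece has $H_n$-mass at most $K/n$. The set $\{(s,t):|H_n(t)-H_n(s)|\le K/n\}$ has area at most $(2K+3)\Gamma$. Therefore $\sum_j\Delta_j^2/(1+x_j)\le K\Gamma$.

Put $x=|\beta_n|/\varepsilon_n=(\sum x_j^2)^{1/2}$. The last bound and (17) give

$$Kn^2\beta_n^2\Gamma\ge\frac{x^2}{1+x}\to\infty,\qquad Kn\Gamma\ge\int\frac{dt}{\bar\lambda_n+|\beta_n|}\to\infty.\tag{19}$$

Finally, let $\Delta(t)$ be the time since the last failure before $t$, or since zero if there is none. This process is predictable, and $\int\Delta(t)\,dt=\hat\Gamma/2$. The numerator of $R_n$ is $\sum_i\int\Delta(W_i-\bar W)\,dN_i$. Its martingale part has variance at most $E\hat\Gamma\le K\Gamma$. Insert (16) into its compensator and consider the three terms.

- The term $\lambda_{F_n}$ cancels.
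- The term $O(\beta_n)\lambda_{F_n}$ has absolute mean at most $K|\beta_n|E\sum\hat\Delta_j\le K|\beta_n|\tau$.
- The term $\pi$ equals $\pm|\beta_n|\int\Delta\{\sigma\sum_iY_i(W_i-\bar W)^2+O(n\beta_n)\}\,dt$.

The sum of squares in the last term decreases in $t$. At $\tau$ it exceeds a positive multiple of $n$ with probability tending to one, by (A1). For some $c>0$ we thus have

$$|R_n|\,\hat\Gamma^{1/2}\ge cn|\beta_n|\hat\Gamma-O_p(|\beta_n|)-O_p(\Gamma^{1/2}).$$

By (18), (19) and $\Gamma/\hat\Gamma=O_p(1)$, the first term dominates, and $|R_n|\to\infty$ in probability. □

*Verification of Table 1* For a Weibull baseline of shape $k$, $\Delta_j$ has order $n^{-1/k}j^{1/k-1}$ except possibly in the last cell, and there are of order $n$ cells. Summing gives the first two rows. If the hazard vanishes on an interval, some $\Delta_j$ is bounded away from zero, which gives the last row.

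For the lognormal baseline, the normal tail expansion gives $\Delta_1\sim\exp(-\sqrt{2\log n})$. By the Cauchy–Schwarz inequality, $\sum_{j\ge2}\Delta_j^2\le n^{-1}\int_{\Delta_1}^\tau dt/\lambda_F$. In a fixed neighborhood of zero, $t\lambda_F(t)\ge4\Lambda_F(t)$. Hence $\lambda_F(t)\ge4t^3/(n\Delta_1^4)$ for $t\ge\Delta_1$ in that neighborhood. The sum is therefore at most $\Delta_1^2/8+O(1/n)$, which gives the third row. □

## References

Aalen OO (1989) A linear regression model for the analysis of life times. Stat Med 8:907–925

Billingsley P (1968) Convergence of probability measures. Wiley, New York

Chamberlain G (1987) Asymptotic efficiency in estimation with conditional moment restrictions. J Econom 34:305–334

Chen YQ (2007) Additive expectancy regression. J Am Stat Assoc 102:153–166

Chen YQ, Cheng S (2005) Semiparametric regression analysis of mean residual life with censored survival data. Biometrika 92:19–29

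Chen YQ, Cheng S (2006) Linear life expectancy regression with censored data. Biometrika 93:303–313

Ding Y, Nan B (2015) Estimating mean survival time: when is it possible? Scand J Stat 42:397–413

Greenwood M (1946) The statistical study of infectious diseases. J R Stat Soc 109:85–110

Hall WJ, Wellner JA (1981) Mean residual life. In: Csörgő M, Dawson DA, Rao JNK, Saleh AKME (eds) Statistics and related topics. North-Holland, Amsterdam, pp 169–184

Mansourvar Z, Martinussen T, Scheike TH (2015) Semiparametric regression for restricted mean residual life under right censoring. J Appl Stat 42:2597–2613

McKeague IW, Sasieni PD (1994) A partly parametric additive risk model. Biometrika 81:501–514

McLain AC, Ghosh SK (2011) Nonparametric estimation of the conditional mean residual life function with censored data. Lifetime Data Anal 17:514–532

Oakes D, Dasu T (1990) A note on residual life. Biometrika 77:409–410

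Richardson TS, Robins JM, Wang L (2017) On modeling and estimation for the relative risk and risk difference. J Am Stat Assoc 112:1121–1130

Sun L, Song X, Zhang Z (2012) Mean residual life models with time-dependent coefficients under right censoring. Biometrika 99:185–197

Sun L, Zhang Z (2009) A class of transformed mean residual life models with censored survival data. J Am Stat Assoc 104:803–815

van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge

van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York

Zhao G, Ma Y, Lin H, Li Y (2020) Semiparametric regression of mean residual life with censoring and covariate dimension reduction. arXiv:2011.04067
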